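# A Gap Theorem for Multi-Agent Beliefs in Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming for partially observable stochastic games (POSGs) evaluates a policy tree against beliefs over states and the trees of other agents. We ask how many linear statistics of such a belief are needed to evaluate every tree under every reward function. For fixed finite dynamics, with rational probabilities and at least two actions per agent, we prove that this number is either polynomial in the horizon for all agents or exponential for at least two. It is polynomial exactly when grouping stages and changing basis makes the dynamics block triangular, with independent agents in each diagonal block. This condition can be tested in polynomial time.

The same condition governs the games obtained from the dynamics by adding private finite-state interfaces and choosing rewards. If it holds, dynamic programming is singly exponential on each of these games. If it fails, the algorithm keeps doubly exponentially many trees in one of them, whatever the order of pruning. Optimal cooperative planning over these games is PSPACE-complete in the first case and NEXP-complete in the second.

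## 1. Introduction

A belief in a partially observable Markov decision process (POMDP) has one coordinate per state, whatever the horizon. To extend dynamic programming (DP) to several agents, Hansen, Bernstein and Zilberstein [10] enlarged the belief to a distribution over states and the other agents' policy trees. Such a belief has doubly exponentially many coordinates, but most are redundant, since an agent only needs to distinguish beliefs that give some tree different values. We call the number of coordinates that remain the *belief dimension*.

In this paper, we ask how this dimension can grow with the horizon $t$. It is at most exponential, and it is small when the agents control independent processes. Nothing in its definition excludes rates such as $t^{\log t}$ or $2^{\sqrt t}$, and one might expect weaker and weaker forms of interaction to produce them.

We show that no such rate occurs for the largest of the agents' dimensions. Either the dynamics are *layered*, meaning that they consist of independent pieces arranged triangularly, or two agents share a *link*, which acts as an exact equality test that can be repeated indefinitely. The dimension is polynomial in the first case and exponential in the second (Theorem 1), and the cases can be told apart in polynomial time (Theorem 2).

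We then show that the dimension measures the power of pruning. In the worst case over rewards and private interfaces, the logarithm of the number of surviving trees matches the largest dimension at horizons up to $t$, within a factor $O(t^2)$ (Theorem 3). The same boundary separates PSPACE-complete from NEXP-complete planning (Theorem 4). All growth rates refer to a fixed model and a growing horizon.

### 1.1. Related work

The exponential upper bound follows from the sequence form [11]. The closest algorithmic work is that of Boularias and Chaib-draa [4], who compress multi-agent beliefs losslessly by linear algebra. Petrik and Zilberstein [15] reduce the dimension of the interaction in bilinear programs, and Oliehoek et al. [13] summarize other agents by their influence. These methods exploit a small representation when there is one. We determine for which dynamics there is a small linear one.

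Independence assumptions are known to lower the complexity of cooperative planning [2, 9]. Shen et al. [18] relate complexity to the encoding length of interaction histories, and Allen and Zilberstein [1] show that several slight relaxations of independence restore NEXP-hardness. Our classification assumes no factorization of the state.

The ranks we study also occur for matrix product states. Gesmundo et al. [8] study their generic values, and Florido-Llinàs et al. [7] derive product structure from low rank across all partitions of the sites. The closest precursor of Theorem 1 is the characterization of pure finitely correlated states by vanishing entropy density, due to Fannes et al. [6]. It is an entropic counterpart of our result for one irreducible block. Our argument is algebraic, covers reducible dynamics and any number of agents, and produces the exact link used in Theorem 4. It borrows the minimal-rank technique for matrix semigroups [17], a lemma of Popescu and Rohrlich [16], and realization from Hankel matrices [5].

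## 2. Background

### 2.1. Dynamics and policy trees

The *dynamics* $P$ of a POSG consist of a set $S$ of $m$ states, finite action and observation sets $A_i,O_i$ for agents $i=1,\dots,n$, and probabilities $P(s',o\mid s,a)$. Let $A$ be the set of joint actions. We assume that $n\ge2$, that $|A_i|\ge2$, and that all numerical data are rational. A POSG adds rewards $R_i(s,a)$ and an initial distribution. It is a DEC-POMDP if the rewards coincide.

A *letter* of agent $i$ is an element of $\Sigma_i=A_i\times O_i$. A joint letter $\sigma=(a,o)$ has the matrix $M(\sigma)_{s,s'}=P(s',o\mid s,a)$. A joint word of length $t$ is a tuple $u=(u_1,\dots,u_n)$ with $u_i\in\Sigma_i^t$, and $M(u)$ is the product of the matrices of its $t$ joint letters. A function of joint words of a given length is a *product* if it has the form $\prod_i f_i(u_i)$.

A policy tree $q_i$ of depth $t$ assigns an action to each observation sequence of length less than $t$. Let $x_{q_i}(u_i,a_i)$ be 1 if, along the observations of $u_i$, the tree takes the actions of $u_i$ and then $a_i$. Let it be 0 otherwise. The value of a profile of trees is

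$$V_i(s,q)=\sum_{|u|<t}\ \sum_{s',a}M(u)_{s,s'}\,R_i(s',a)\prod_j x_{q_j}(u_j,a_j).\tag{1}$$

The *value vector* of $q_i$ is the function $(s,q_{-i})\mapsto V_i(s,q_i,q_{-i})$, where $q_{-i}$ ranges over all profiles of depth-$t$ trees of the other agents.

### 2.2. Multi-agent dynamic programming

The DP operator of [10] takes sets $Q_i^t$ of depth-$t$ trees and forms all trees of depth $t+1$ with subtrees in these sets. It then deletes very weakly dominated trees, one at a time, until none is left. A tree is very weakly dominated if some mixture of the agent's other remaining trees does at least as well in every state, against all remaining trees of the others. The survivors form $Q_i^{t+1}$.

We use one property of this algorithm [10, Theorems 1 and 2]: the sets $Q_i^t$ can also be reached from the sets of *all* depth-$t$ trees by a sequence of such deletions.

### 2.3. Two facts from algebra

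Let $\mathbb F$ be the field of algebraic numbers. A family of square matrices over $\mathbb F$ is *irreducible* if it has no common invariant subspace other than zero and the whole space.

**Burnside's theorem** [17]. The nonempty products of an irreducible family, not all of whose members are zero, span all matrices of that size.

**Bergman's lemma** [12, Chapter 2]. Suppose that a set of words over a finite alphabet is closed under taking contiguous subwords, and has at most $d$ words of length $d$ for some $d\ge1$. Then its number of words of each length is bounded.

## 3. The dimension of multi-agent beliefs

### 3.1. Belief dimension

The *belief dimension* $d_i(t)$ is the dimension of the span of agent $i$'s value vectors, taken over all its depth-$t$ trees and all reward functions. It is the least number of linear statistics of a belief from which all these values can be recovered linearly. With a single agent it would be at most $m$.

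To compute with it, let $r_i(t)$ be the rank of the *interaction matrix*. This matrix has rows $(u_i,s')$, columns $(s,u_{-i})$ and entries $M(u)_{s,s'}$, for $|u|=t$.

**Lemma 1** *We have $r_i(t)\le d_i(t+1)\le |A|\sum_{\tau\le t}r_i(\tau)$. Also $r_i(t+1)\le Cr_i(t)$ for a constant $C$.*

Proof: In (1), the terms with a given length $\tau$ and given $a_{-i}$ are the image of a vector in the row space of the interaction matrix, under a linear map that does not depend on $q_i$ or $R_i$. This gives the upper bound.

For the lower bound, fix distinct actions $a_j^+,a_j^-$ for each agent. For each $u_j$ of length $t$, fix two trees of depth $t+1$ that follow $u_j$, then play $a_j^+$ and $a_j^-$ respectively, and agree elsewhere. Let $R_i$ be the indicator of $(s',a^+)$. The alternating sum of (1) over the $2^n$ choices of these trees is $M(u)_{s,s'}$. So every row of the interaction matrix lies in one fixed linear image of the span of the value vectors.

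Finally, restrict a row of length $t+1$ to the columns with given last letters. The result lies in the row space for length $t$, so we may take $C=\prod_{j\ne i}|\Sigma_j|$. □

### 3.2. Layers and links

When transitions and observations are independent, $M(\sigma)$ is a Kronecker product of one matrix per agent. We relax this as follows.

The dynamics are **layered** if, for some $p\ge1$ and in some basis of $\mathbb F^m$, the matrices $M(u)$ with $|u|=p$ are simultaneously block upper triangular, and each diagonal block has the form

$$N_1(u_1)\otimes\cdots\otimes N_n(u_n).$$

The factors need not be stochastic, and the blocks above the diagonal are unrestricted.

To describe the opposite case, define a *filter* of length $t$ to be a tuple $\phi$ of functions $\phi_i:\Sigma_i^t\to\mathbb F$. Put

$$M[\phi]=\sum_{|u|=t}M(u)\prod_i\phi_i(u_i).$$

Joint words are filters, by taking indicator functions. Filters are concatenated by taking tensor products agent by agent, so that $M[\phi\phi']=M[\phi]M[\phi']$.

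A **link** between agents $i\ne j$ consists of a row vector $\alpha$, a column vector $\omega$, and four filters $\phi^{bc}$, for $b,c\in\{0,1\}$, of a common length $L\ge1$. Component $i$ of $\phi^{bc}$ depends only on $b$, component $j$ only on $c$, and the other components on neither. For all $k\ge0$ we require

$$\alpha\,M[\phi^{b_1c_1}]\cdots M[\phi^{b_kc_k}]\,\omega=\begin{cases}1&\text{if }b_1\cdots b_k=c_1\cdots c_k,\\0&\text{otherwise.}\end{cases}\tag{2}$$

These definitions apply to any family of matrices indexed by joint letters. If the $p$-step matrices are block triangular, a link for one diagonal block gives a link for $M$, by padding $\alpha$ and $\omega$ with zeros.

### 3.3. The gap theorem

We begin with an algebraic form of the lemma of Popescu and Rohrlich [16].

**Lemma 2** *If a multilinear form $\psi$ is not a product of linear forms, then fixing all but two of its arguments suitably leaves a bilinear form of rank at least two.*

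Proof: Suppose that $\psi\neq0$ and that all such bilinear forms have rank at most one. Fix $z$ with $\psi(z)=1$. For a set $I$ of arguments, let $\psi_I$ be the polynomial obtained by fixing those outside $I$ as in $z$. For distinct $i,j\in I$, the rank condition gives

$$\psi_I\,\psi_{I\setminus\{i,j\}}=\psi_{I\setminus\{i\}}\,\psi_{I\setminus\{j\}}.$$

None of these polynomials is zero. Induction on $|I|$ therefore gives $\psi_I=\prod_{i\in I}\psi_{\{i\}}$. □

The main step is to find a filter that acts like a reset of the state. Any dependence between the agents that occurs between two resets can then be repeated.

**Lemma 3** *Let $N$ be an irreducible family, not all zero, with no link. Then there are a filter $e$ of positive length, and left and right eigenvectors $\alpha,\omega$ of $N[e]$ for a nonzero eigenvalue, such that $\alpha N(u)\omega$ is a product at every length.*

Proof: By Burnside's theorem, every nonzero matrix $X$ has $\operatorname{tr}(XN(w))\ne0$ for some word $w$. Among filters of positive length, choose $e$ so that $E=N[e]$ has the least positive rank $k$. By appending a word, we may assume that $\operatorname{tr}E\ne0$.

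Write $E=UW$, where $U$ has $k$ columns and $W$ has $k$ rows, and set $B(\phi)=WN[\phi]U$. This $k\times k$ matrix has the same rank as $N[e\phi e]$. It is therefore zero or invertible.

We claim that the nonzero values of $B$ on filters of a given length are proportional. Let $B(\phi)$ and $B(\phi')$ be nonzero. If the filters differ in only one component, then $B(\phi)-\lambda B(\phi')$ is a value of $B$ for every $\lambda\in\mathbb F$. It is singular for some $\lambda$, and is then zero.

For general $\phi,\phi'$, choose a filter $\chi$ such that $B$ is nonzero on all the hybrids

$$(\chi_1,\dots,\chi_j,\phi_{j+1},\dots,\phi_n)\quad\text{and}\quad(\chi_1,\dots,\chi_j,\phi'_{j+1},\dots,\phi'_n).$$

This is possible because each of these values of $B$ is a nonzero polynomial function of $\chi$. The hybrids connect $\phi$ to $\phi'$ by changes of one component, which proves the claim.

For each length $t$ we thus have

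$$EN[\phi]E=\psi_t(\phi)Z_t,$$

where $\psi_t$ is multilinear and $Z_t$ is a fixed nonzero matrix.

Suppose that some $\psi_t$ is not a product. Lemma 2 gives filters $\chi^{bc}$, depending on $b$ and $c$ as a link requires, with $\psi_t(\chi^{bc})=\delta_{bc}$. Choose $w$ so that $Z=Z_tN(w)$ has nonzero trace, and put $\phi^{bc}=e\chi^{bc}ew$. Then $N[\phi^{bc}]=\delta_{bc}Z$. After rescaling one agent's components, $Z$ has eigenvalue 1. Any vectors with $\alpha Z=\alpha$ and $\alpha\omega=1$ now satisfy (2), a contradiction.

Hence every $\psi_t$ is a product. Take left and right eigenvectors $\alpha,\omega$ of $E$ for an eigenvalue $\lambda\neq0$. Then $\alpha N(u)\omega=\lambda^{-2}\psi_t(u)\,\alpha Z_t\omega$, as required. □

**Lemma 4** *Dynamics with no link are layered.*

Proof: Choose $p$, and a chain of subspaces invariant under the $p$-step matrices, so that the chain is as long as possible over all $p$. This gives a block triangular form. Let $N$ be a diagonal block, and regard words of length $p$ as its letters. For every $k\ge1$, the $k$-step family of $N$ is irreducible, since otherwise the chain could be refined for $kp$.

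If $N$ is zero, it has the required form. Otherwise take $e,\alpha,\omega$ from Lemma 3, and let $k$ be the length of $e$. Since $\alpha$ is a multiple of $\alpha N[e]$, the spaces

$$\operatorname{span}\{\alpha N(u):|u|=jk\}$$

increase with $j$. Their union is nonzero and invariant under the $k$-step family, so it is the whole space. The same holds for the columns $N(u)\omega$. Fix a length $t$ at which both spans are full, and for $|u|=|w|=t$ define

$$H(u,w)=\alpha N(u)N(w)\omega,\qquad H^\sigma(u,w)=\alpha N(u)N(\sigma)N(w)\omega.$$

By Lemma 3, these matrices factor as $H=\bigotimes_iH_i$ and $H^\sigma=\bigotimes_iH_i^{\sigma_i}$. The rank of $H$ is the size of $N$.

Choose a largest invertible submatrix of each $H_i$, and restrict all these matrices to the corresponding rows and columns. After this restriction, $H=XY$ and $H^\sigma=XN(\sigma)Y$ with $X,Y$ square and invertible. Therefore

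$$XN(\sigma)X^{-1}=H^\sigma H^{-1}=\bigotimes_iH_i^{\sigma_i}H_i^{-1}.$$

Changing basis in this way within each block completes the proof. □

**Lemma 5** *For layered dynamics, each entry of $M(u)$ with $|u|=t\ge1$ is a sum of $O(t^{m-1})$ products. Their factors take values in a fixed number field and can be evaluated in time polynomial in $t$.*

Proof: Cut $u$ into pieces of length $p$ and a shorter remainder, and expand the product of the block triangular matrices. A term is specified by the blocks it visits and by the at most $m-1$ pieces at which it changes block. So there are $O(t^{m-1})$ terms.

Apart from the fixed change of basis, each term is a product of at most $2m$ matrices. Each of these is either a run within one diagonal block, whose entries are products, or a function of at most $p$ joint letters, whose entries are sums of boundedly many products. Multiplying out gives the expression explicitly. □

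**Theorem 1** *Exactly one of the following holds.*

*(a) The dynamics are layered, and $d_i(t)=O(t^m)$ for every agent.*

*(b) Two agents have a link, and $d_i(t)=2^{\Theta(t)}$ for both.*

Proof: For layered dynamics, Lemma 5 gives $r_i(t)=O(t^{m-1})$, and Lemma 1 gives the bound in (a).

Suppose that agent $i$ takes part in a link. By (2), taking linear combinations of rows and of columns of its interaction matrix for length $kL$ produces the identity matrix of order $2^k$. Thus $r_i(kL)\ge2^k$. Lemma 1 gives $d_i(t+1)\ge r_i(t)\ge C^{-L}2^{t/L}$ for all $t$. The exponential upper bound follows from $r_i(t)\le m|\Sigma_i|^t$.

The growth rates exclude each other, and by Lemma 4 one of the cases holds. □

### 3.4. Recognizing layered dynamics

The definition involves an unknown period and an unknown basis. Neither is needed to decide which case holds.

Let $\mathcal A$ be the rational algebra spanned by all $M(w)$, including the identity. A basis $Y_1,\dots,Y_\ell$ is found in polynomial time by starting from the identity and multiplying by letters until the span stops growing. For $v\in\Sigma_i^t$, define the vector

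$$g(v)=\big(\operatorname{tr}(M(v,u_{-i})Y_k)\big)_{u_{-i},\,k}.$$

Let $h_i(t)$ be the dimension of the span of these vectors. Taking traces discards the blocks above the diagonal, which are the source of polynomial growth.

**Theorem 2** *The dynamics are layered if and only if $h_i(t)\le m^2$ for all $i$ and all $t\le m^2$. This can be decided in time polynomial in the size of the table of $P$.*

Proof: Suppose that the dynamics are layered, so that there is no link. Put the one-step matrices in block triangular form with irreducible diagonal blocks. The $Y_k$ are then block triangular too, so $\operatorname{tr}(M(u)Y_k)$ is a linear combination of entries of the diagonal blocks of $M(u)$.

For a nonzero block $N$ of size $d$, take $\alpha,\omega$ from Lemma 3. By irreducibility, there is a basis of rows $\alpha N(w)$ and a basis of columns $N(w')\omega$. The entries of $N(u)$ are thus combinations of $d^2$ functions $\alpha N(wuw')\omega$, each a product in $u$. Summing $d^2$ over the blocks gives $h_i(t)\le m^2$ for all $t$.

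Conversely, suppose that the inequalities hold. Call $v$ *new* if $g(v)$ is not in the span of the vectors of lexicographically earlier words of the same length. There are $h_i(t)$ new words of length $t$. A linear relation among the $g(v)$ persists when one letter is appended or prepended to all its words, because $M(\sigma)Y_k$ and $Y_kM(\sigma)$ lie in $\mathcal A$. So every subword of a new word is new. Bergman's lemma, with $d=m^2$, shows that every $h_i$ is bounded.

Suppose that agent $i$ nevertheless has a link. By (2), the functional $\Lambda(X)=\alpha X\omega$ is multiplicative on the $\mathbb F$-algebra $\mathcal B$ generated by the four matrices $M[\phi^{bc}]$. If $X\in\mathcal B$ has $\operatorname{tr}(XY_k)=0$ for all $k$, then all positive powers of $X$ have trace zero. Hence $X$ is nilpotent and $\Lambda(X)=0$. On $\mathcal B$, the functional $\Lambda$ is therefore a linear combination of the functionals $\operatorname{tr}(\,\cdot\,Y_k)$. Now (2) gives $h_i(jL)\ge2^j$ for all $j$, a contradiction.

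To run the test, list the new words in order of length, stopping if some length has more than $m^2$. The only candidates are one-letter extensions of new words. Their linear dependences are determined by the inner products

$$\langle g(v),g(v')\rangle=\sum_k\operatorname{tr}\Big[\prod_{\tau=1}^t\Big(\sum_{\sigma_{-i}}M(v_\tau,\sigma_{-i})\otimes M(v'_\tau,\sigma_{-i})\Big)\,(Y_k\otimes Y_k)\Big],$$

which can be computed in polynomial time. □

## 4. Consequences for dynamic programming

### 4.1. Games over given dynamics

A large dimension does not force many trees to survive in every game. The rewards may be zero, or the agents may observe nothing. We therefore regard $P$ as the shared part of a system, and allow the rewards and the private parts to vary.

An *interface* for agent $i$ is a randomized finite-state device placed between that agent and $P$, with its own action and observation sets. At each stage it receives the agent's action and draws an action to send to $P$. It then receives $o_i$, and draws its next state and an observation for the agent. Each draw depends only on its state and on what it has sent or received in that stage.

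A *game over $P$* consists of one interface per agent, with arbitrary rewards and initial distribution on the combined system. Its word matrices have the form

$$M'(u')=\sum_uM(u)\otimes J_1(u_1',u_1)\otimes\cdots\otimes J_n(u_n',u_n),\tag{3}$$

where $J_i$ is the product of the transition matrices of interface $i$ along the given words.

### 4.2. The number of surviving trees

A single DEC-POMDP, denoted $P^+$, will give the lower bound. Its interfaces pass actions and observations through unchanged. Interface $i$ holds an *instruction* $\theta_i\in A_i\cup\{\bot\}$. If $a_i=\theta_i$, the next instruction is uniform on $A_i$, and otherwise it is $\bot$. The agent sees the next instruction together with $o_i$.

Along with $a_i$, the agent chooses $z_i\in\{\pm1\}^S$, which affects only the reward. In state $(s,\theta)$, the common reward is $\prod_jz_j(s)$ if $a=\theta$, and $-2$ otherwise.

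**Theorem 3** *Let $D_i(t)=\max_{1\le\tau\le t}d_i(\tau)$, computed for $P$. For every order of pruning:*

*(a) in each fixed game over $P$, $\log_2|Q_i^t|=O(t^2D_i(t))$;*

*(b) in $P^+$, $\log_2|Q_i^t|\ge D_i(t)/|A|^2$.*

Proof: Let $\bar r=\sum_{\tau<t}r_i(\tau)$. By Lemma 1, $D_i(t)/|A|\le\bar r\le tD_i(t)$.

(a) By (3), each entry of $M'$ comes from an entry of $M$ by applying a separate linear map for each agent. The interaction ranks of the game are therefore $O(r_i(\tau))$, and its value vectors lie in a space of dimension $O(\bar r)$. Vectors in this space are determined by $O(\bar r)$ suitable coordinates.

Since the data are fixed and rational, each coordinate of a value vector has $2^{O(t)}$ possible values. Two survivors cannot have the same vector, because one could then be deleted. Hence

$$\log_2|Q_i^t|=O(t\bar r).\tag{4}$$

(b) We construct many classes of trees, each of which is the set of best responses to a belief over the other agents' classes.

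*Obedient play.* Partition each interaction matrix of positive length according to the first joint action. For some $a^0$, the ranks of the corresponding submatrices over the lengths below $t$, together with $r_i(0)$, sum to at least $\bar r/|A|$. We use only the start states $(s,a^0)$.

Call a tree *obedient* if it follows its instructions with probability one from each of these states, when the other agents follow theirs. In a profile of obedient trees there can be no first deviation, so all instructions are followed.

Let $U_j$ be the set of pairs $(u_j,s')$ such that $|u_j|<t$ and $u_j$ is empty or begins with the action $a_j^0$. Suppose that each agent obeys and chooses $z_j(s')=y_j(u_j,s')$ after the word $u_j$. The value from $(s,a^0)$ is then

$$K_s(y)=\sum_{u,s'}|A|^{-\max(|u|-1,0)}\,M(u)_{s,s'}\prod_jy_j(u_j,s'),$$

where the sum is over joint words and states with $(u_j,s')\in U_j$ for all $j$.

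Regard $K_s$ as a multilinear form in real vectors. Let $W_j\subseteq\mathbb R^{U_j}$ be spanned by the coefficient vectors $K_s(\cdot,y_{-j})$, over all $s$ and all real $y_{-j}$. Taking indicator vectors for $y_{-i}$ shows that $\dim W_i\ge\bar r/|A|$. Call a coordinate *active* if $W_j$ does not vanish on it. These are exactly the pairs that occur with positive probability in obedient play from some start state.

*Sign patterns.* Let $\mathcal Y_j$ consist of the $y\in\{\pm1\}^{U_j}$ for which some $w\in W_j$, called a witness, is nonzero and has the sign of $y$ on every active coordinate. Then $\mathcal Y_j=-\mathcal Y_j$.

The space $W_j$ projects isomorphically onto some $\dim W_j$ coordinates, and vectors with no zero active coordinate are dense in it. So $\mathcal Y_j$ has at least $2^{\dim W_j}$ different restrictions to the active coordinates. Density also shows that every nonzero $w\in W_j$ has $y\cdot w>0$ for some $y\in\mathcal Y_j$.

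For every agent $j$, the vectors $K_s(\cdot,y_{-j})$ with all $y_k\in\mathcal Y_k$ already span $W_j$. To see this, let $\xi$ be a vector not orthogonal to $W_j$. Then $K_s(\xi,y_{-j})\ne0$ for some $s$ and some real $y_{-j}$. By the preceding observation, we can replace the $y_k$ one at a time by members of $\mathcal Y_k$ while keeping this value nonzero.

This spanning set is closed under negation, so its convex hull is a neighborhood of zero in $W_j$. For any $w\in W_j$ and small $\epsilon>0$, the vector $\epsilon w$ is therefore a convex combination that gives positive weight to every pair $(s,y_{-j})$.

*Classes.* For $y\in\mathcal Y_j$, let $\mathcal C_j(y)$ consist of the obedient trees that, in obedient play, agree with $y$ on all active coordinates, whatever the current instruction. Two such classes are equal or disjoint, according to whether their active restrictions agree.

Suppose that one representative of every class of every agent is given. Let $y\in\mathcal Y_j$ have witness $w$. The convex combination for $\epsilon w$ defines a belief over start states and the other agents' representatives, and it gives positive probability to every start state.

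A tree that is not obedient is not a best response to this belief. Correcting its actions to follow the instructions changes nothing before its first deviation, and from then on replaces rewards of $-2$ by rewards of at least $-1$.

An obedient tree has value $\epsilon\,w\cdot\bar z$, where $\bar z(u_j,s')\in[-1,1]$ is its choice of $z_j(s')$ averaged over the current instruction. So the best responses are exactly the members of $\mathcal C_j(y)$.

*Survival.* By Section 2.2, the output of DP arises from the sets of all depth-$t$ trees by successive deletions. Consider the first deletion that empties a class. Just before it, every class has a representative. Under the belief just constructed, the deleted tree is strictly better than every other remaining tree of its agent. It is therefore not dominated, a contradiction.

Every class thus survives, and $\log_2|Q_i^t|\ge\dim W_i\ge D_i(t)/|A|^2$. □

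**Corollary 1** *If $P$ is layered, DP takes time $2^{O(t^{m+1})}$ on each fixed game over $P$. Otherwise it keeps $2^{2^{\Omega(t)}}$ trees for each of two agents in $P^+$.*

Proof: In the layered case $\bar r=O(t^m)$, so (4) bounds the number of trees by $2^{O(t^{m+1})}$. For a fixed game, a backup and its linear programs take time polynomial in $t$ and the number of trees. The other case follows from Theorems 1 and 3. □

### 4.3. Solving DEC-POMDPs

The boundary also applies to other algorithms. For fixed $P$, let PLAN($P$) be the following problem: given a DEC-POMDP over $P$, specified by its interfaces, rewards and initial distribution, together with a horizon in unary and a threshold, decide whether some joint policy attains the threshold.

**Theorem 4** *PLAN($P$) is PSPACE-complete if $P$ is layered, and NEXP-complete otherwise.*

Proof: Suppose that $P$ is layered. By (1), (3) and Lemma 5, the value of a joint policy is a linear combination of polynomially many terms $\prod_i\Phi_i(q_i)$. Each $\Phi_i$ is a sum over the nodes of $q_i$, and each summand can be computed in polynomial space from the path to its node and the action there. The summands lie in a fixed number field, and have a common denominator and numerators of polynomial length.

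A nondeterministic machine can thus traverse each tree depth first, guessing actions and storing only the current path and the running sums. Savitch's theorem gives membership in PSPACE. Hardness holds because an interface can simulate any POMDP, and finite-horizon POMDPs are PSPACE-hard [14].

Now suppose that agents 1 and 2 have a link. Membership in NEXP follows by guessing the trees. For hardness we simulate an arbitrary two-agent DEC-POMDP $G$ with unary horizon $T$, a problem that is NEXP-hard [3].

*Registers.* Fix a number field containing the entries of the link, a basis of it over $\mathbb Q$ containing 1, and a $\mathbb Q$-linear map $\lambda$ from it to $\mathbb Q$ with $\lambda(1)=1$. Each interface has a register $\rho_i$ holding zero or a signed basis element.

The convex hull of these values is a neighborhood of zero. So, for a fixed small rational $\epsilon>0$, an interface can *multiply* by any entry $\zeta$ of the link, by drawing a new register value with mean $\epsilon\zeta\rho_i$. Initially the state $s$ of $P$ is uniform, $\rho_1$ has conditional mean $\epsilon\alpha(s)$, and the other registers hold 1.

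*Comparisons.* To compare a bit $b$ in interface 1 with a bit $c$ in interface 2, all interfaces send uniform actions to $P$ for $L$ steps. Each then multiplies by its component of $\phi^{bc}$, evaluated on its own $L$ letters. The agents see neither these letters nor the registers, so the bits will be independent of this randomness.

Let $s$ be the state of $P$ after $k$ comparisons. By (2), conditional on the bits, $\lambda(\rho_1\cdots\rho_n\,\omega(s))$ has mean

$$\gamma_k=(\epsilon/m)\big(\epsilon^n|A|^{-L}\big)^k$$

if all pairs matched, and mean zero otherwise.

*Simulation.* Let $\nu$ be the number of letters of agent 2 in $G$, and encode them with $\beta=\max(1,\lceil\log_2\nu\rceil)$ bits. Interface 1 holds a clock and the state $g$ of $G$, initially drawn as in $G$. One stage of $G$ is simulated as follows.

1. Agents 1 and 2 submit $a_1$ and $a_2$.
2. Interface 2 draws $o_2$ uniformly. Interface 1 draws $\hat a_2$ uniformly, and samples $(g',o_1,\hat o_2)$ from $G$ given $(g,a_1,\hat a_2)$.
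3. The interfaces compare the codes of $(\hat a_2,\hat o_2)$ and $(a_2,o_2)$, and then deliver $o_1$ and $o_2$. The next stage starts from $g'$.

All other actions of the agents are ignored, and all other observations are blank. In the state reached at the end of simulated stage $\tau$, the reward is

$$R^G(g,a_1,\hat a_2)\;\lambda(\rho_1\cdots\rho_n\,\omega(s))\;\nu^\tau/\gamma_{\beta\tau}.$$

All other rewards are zero.

Simulated histories containing a mismatch contribute zero in expectation. A matching history of $\tau$ stages has $\nu^{-\tau}$ times its probability in $G$. So, at horizon $\beta LT+1$, each joint policy has exactly the value of the policy it induces in $G$, and every joint policy of $G$ is induced. The construction takes polynomial time. □

## 5. Examples

**Irreversible phases.** Suppose that the state is a phase in $\{1,\dots,m\}$ that never decreases, and that each diagonal entry of $M(\sigma)$ is a product. This covers decentralized hypothesis testing and change detection with conditionally independent sensors. Such dynamics are layered, although the observations may be strongly correlated. If the phase advances by one with probability $1/2$ until it reaches $m$, and all agents observe it, then $r_i(t)\ge\binom{t}{m-1}$. The exponent in Lemma 5 is therefore tight.

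**A shared resource.** Let there be two states and no informative observations. With probability $1/2$ the state persists, and otherwise it is redrawn from a distribution $\mu_a$ that depends arbitrarily on the joint action. Then $M(a)=\frac12I+\frac12\mathbf 1\mu_a$. In a basis beginning with $\mathbf 1$, these matrices are triangular with diagonal $(1,\frac12)$. The dynamics are layered, although the agents jointly affect the state at every stage.

**The broadcast channel.** Consider the following version of the two-node example in [10]. A node with a full buffer transmits if it chooses to send, and succeeds unless the other also transmits. An empty or just emptied buffer fills with probability $p_i>0$, independently of the other. Node 1 hears "success" with probability $\eta+\kappa$ if a message got through, and with probability $\eta$ otherwise, where $\kappa>0$.

Let $e$ be the filter that selects the joint actions (send, wait) and then (wait, send), summing over observations. From any state, it leaves the buffers independently full with probabilities $\pi_1=1-(1-p_1)^2$ and $\pi_2=p_2$. Thus $M[e]=\mathbf 1\pi$, where $\pi$ is this distribution.

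Starting from $\pi$, the probabilities that node 1 hears "success", indexed by the two nodes' choices to wait or send, are

$$\begin{pmatrix}\eta&\eta+\kappa\pi_2\\ \eta+\kappa\pi_1&\eta+\kappa(\pi_1+\pi_2-2\pi_1\pi_2)\end{pmatrix}.$$

The determinant is $-\kappa\pi_1\pi_2(2\eta+\kappa)\ne0$. Inverting the matrix gives one-step filters with $\pi M[\chi^{bc}]\mathbf 1=\delta_{bc}$. Then $\phi^{bc}=\chi^{bc}e$, $\alpha=\pi$ and $\omega=\mathbf 1$ form a link. Hence $d_i(3k+1)\ge2^k$ for both nodes, however weak the signal.

## 6. Future work

### 6.1. Particular rewards

Theorem 3 concerns the worst case over rewards and interfaces. It does not show that the tree counts reported in [10] for the throughput reward grow doubly exponentially. We do not know which growth rates of $|Q_i^t|$ are possible for a single given POSG.

### 6.2. Approximation

An arbitrarily small perturbation can turn layered dynamics into dynamics with a link, and the reduction in Theorem 4 uses exponentially large rewards. A version of the theory based on approximate rank could show when dynamics that are nearly layered admit small approximate solutions.

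## 7. Conclusion

For fixed dynamics, multi-agent beliefs have polynomial dimension exactly when the dynamics are layered, and otherwise they have exponential dimension for at least two agents. The condition can be checked in polynomial time. Over all rewards and private interfaces, it determines whether pruning removes one exponential from the cost of dynamic programming, and whether optimal cooperative planning is PSPACE-complete or NEXP-complete.
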